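# Reverse C2ST: The price of certifying a generative model with an untrusted classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier two-sample test (C2ST) compares a simulator $p$ with a generative model $q$ by training a classifier to tell their outputs apart. A rejection can be trusted however poor the classifier is. A pass carries no such guarantee, although it is the result on which users act. Can an untrusted classifier prove that $q$ is *close* to $p$? We determine the cost of such a proof when the tester can run both samplers on $d$-bit random seeds. We construct a *reverse C2ST*, a rank test whose p-value for the null "$q$ is far from $p$" is valid in finite samples for every classifier. With a good classifier it certifies closeness using $O(d)$ sampler calls, where the classical reductions from cryptography use order $d^2$. We then prove that $\Omega(d)$ calls are necessary, whatever classification task and test statistic are used. The proof also shows that weak classifiers cannot certify. For every task built from $k$ calls per example, there are a correct model and an entirely wrong one such that the wrong model's optimal accuracy or AUC is at least the correct model's, minus $O(k/d)$.

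## 1 Introduction

A generative model $q$ is commonly checked against its target $p$ by training a classifier to separate samples of the two and evaluating it on held-out data (Lopez-Paz & Oquab, 2017). This classifier two-sample test is consistent under mild conditions (Kim et al., 2021) and nearly minimax optimal over several classes (Gerber et al., 2023). Building on Hu & Lei (2024), Bansal et al. (2025) calibrate the classifier's scores by conformal ranks. Their test is valid for every classifier and keeps its power when the classifier is weak.

These guarantees concern the null $p=q$. As Bansal et al. point out, a pass is ambiguous: the model may be right, or the classifier may have missed the difference. Conformal calibration does not remove this ambiguity, since the performance of a classifier bounds the distance between $p$ and $q$ only from below. In neural posterior estimation (NPE), a posterior is put to scientific use because it passed, so an upper bound is what is needed.

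We therefore exchange the hypotheses. We ask for a test of "$q$ is far from $p$" that is still valid for every classifier. A classifier can always perform badly, so only its success can count as evidence. We need a classification task that becomes *easier* as $q$ approaches $p$.

Such tasks are known in the theory of statistical zero knowledge as reversal mappings (Okamoto, 2000; Sahai & Vadhan, 2003). They use the random seeds of the samplers. The most economical construction we know flattens the distributions by taking order $d^2$ copies (Goldreich & Vadhan, 1999; Vadhan, 1999, Corollary 4.4.1), and Chen et al. (2018) proved that flattening needs this many calls. Other impossibility results cover entropy reversal (Lovett & Zhang, 2017) and reductions without access to seeds (Canonne et al., 2026). Berman et al. (2019) and Hu & Liu (2026) study which distances and thresholds admit such reductions. We know of no earlier lower bound for general reversal with seeds that grows with $d$.

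**Summary of contributions.** We show that certification by a classifier test costs $\Theta(d)$ sampler calls. The upper bound (Theorem 3.2) avoids flattening. It encodes the distance between $p$ and $q$ in the far tail of an ROC curve, and reads that tail with a large calibration set that requires almost no simulation. The lower bound (Theorem 4.4) holds for arbitrary tasks and statistics. It rests on a comparison theorem (Theorem 4.1): no prediction task made from few calls is appreciably easier on all correct models than on all wrong ones.

Hashing at a randomly guessed scale goes back to Valiant & Vazirani (1986). Hiding the sizes of preimages to prove a query lower bound was used by Holenstein & Sinha (2012) for pseudorandom generators. Our hard instance is a discrete form of Matheron's (1968) dead leaves model. The new ingredients are the tail identity of Lemma 3.1 and the telescoping inequality of Lemma A.2.

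**A toy example.** Suppose every output of either sampler has exactly $2^r$ seeds. The pooled output is uniform on $2^{d-r}$ points if $p=q$, and on twice as many if the supports are disjoint. Ask a classifier whether a $(d-r)$-bit string is a hash of a pooled output or is uniformly random. A smaller support leaves more strings unused, so the task is easier when $p=q$.

The construction depends on knowing $r$, because a disjoint pair with $2^{r+1}$ seeds per output is just as easy. In general $r$ varies between outputs over about $d$ values, and running the sampler does not reveal it. This unknown scale is the source of the factor $d$ in both of our bounds.

## 2 Preliminaries

**Notation.** Two samplers $G_0,G_1:\{0,1\}^d\to\{0,1\}^D$, with $D\ge d$, map a uniform seed to draws from $p$ and $q$. In NPE they produce the true and approximate joint laws of $(\theta,y)$. An *entry* is a pair $e=(b,u)$ of a sampler index and a seed. We write $G(e)=G_b(u)$, call $G$ the *table*, and call one evaluation of it a *call*. We measure discrepancy by the triangular discrimination
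$$\Delta=\frac12\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}=1-\sum_x\frac{2p(x)q(x)}{p(x)+q(x)} .$$
It satisfies $\mathrm{TV}^2\le\Delta\le\mathrm{TV}$. The Bayes classifier of the ordinary C2ST has Brier risk $(1-\Delta)/4$. An upper bound on $\Delta$ can therefore also verify that a given classifier is nearly Bayes-optimal.

**Classifier tests.** A *design* is a pair of randomized algorithms that call $G$ and return an example $z$ in a standard Borel space. We denote their output laws by $A$ and $B$. The coins of each algorithm fix a budget $K$ of calls in advance. The ordinary C2ST has $A=p$, $B=q$ and $K=1$.

A *classifier test* draws independent examples from $A$ and $B$, applies a real-valued score $f$ to each, and decides from the labelled scores. The two sample sizes may be random, independently of everything else. The score may be randomized and may depend on $G$ in any way, but it is fixed before the examples are drawn. The *cost* of the test is the expected sum of the budgets. Accuracy tests, AUC tests and both tests of Bansal et al. have this form.

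For $0\le\delta_1<\delta_0\le1$, we call the test a *certificate* with errors $(\alpha,\beta)$ if it has two properties.

- *Validity:* if $\Delta\ge\delta_0$, then for **every** score it certifies with probability at most $\alpha$.
- *Power:* if $\Delta\le\delta_1$, then for **some** score it certifies with probability at least $1-\beta$.

## 3 The reverse test: calibration against free decoys

Put $\varepsilon=\delta_0-\delta_1$. For a parameter $\rho\in(0,1/8]$ chosen below, define
$$\eta=\frac{\rho^3}{d},\qquad \Lambda=\ln\frac{2^d}{\eta},\qquad \tau=3\rho^2+\rho,\qquad \gamma=\frac{3+2\eta}{\eta\tau},\qquad \kappa=\frac{\rho^3}{4\tau\Lambda},$$
and let $\rho_0=\rho^2$ and $\rho_1=\rho$.

Identify outputs and entries with integers. An example is a triple $z=(s,h,g)$, consisting of a scale $s\in[\eta2^{-d},1]$ and two hash functions
$$h(x)=a_0+a_1x \bmod 1,\qquad g(e)=c_0+c_1e+c_2e^2+c_3e^3 \bmod 1 .$$
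Under the *blank law* $W$, the scale has density $1/(\Lambda s)$ and the six coefficients are uniform on $[0,1)$, all independently. A nonsingular integer matrix preserves the uniform law on the torus. Applied to Vandermonde matrices, this shows that the values of $h$ are pairwise independent, those of $g$ are 4-wise independent, and all are uniform.

We say that $z$ *catches* the output $x$ if $h(x)<\eta/(2^ds)$. It catches the entry $e=(b,u)$ if it catches $G(e)$ and $g(e)<\rho_bs$. Let $N_b$ be the number of caught entries of sampler $b$, and let
$$Y=s\cdot\#\{e: G(e)\text{ is caught}\}.$$

The following laws can be sampled with one call. In each, $s$ keeps its blank law, and the conditioning is done by choosing the constant coefficients.

- $W_b$: evaluate a uniform entry of sampler $b$, and draw $(h,g)$ conditioned on catching that entry.
- $W_*$: evaluate a uniform entry, and draw $(h,g)$ conditioned on catching its output.

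Given $s$, an entry of sampler $b$ is caught with probability $\eta\rho_b2^{-d}$, and an output with probability $\eta/(2^ds)$. Hence $dW_b/dW=N_b/(\eta\rho_b)$ and $dW_*/dW=Y/(2\eta)$. Our design is
$$A=\frac{3\rho^2W_0+\rho W_1}{\tau},\qquad B=\frac{3W+2\eta W_*}{3+2\eta},$$
so that
$$\frac{d(A-\gamma B)}{dW}=\frac{3N_0+N_1-3-Y}{\eta\tau}.\tag{1}$$

The most likely way for (1) to be positive is that $z$ catches one entry from each sampler with the same output. This requires $p$ and $q$ to overlap. The term $-Y$ suppresses outputs that have too many seeds for the chosen scale. Almost every draw from $B$ is blank and costs no call.

### 3.1 Results on validity and power

Let $H=\sup_E\{A(E)-\gamma B(E)\}$. This is the intercept of the tangent of slope $\gamma$ to the optimal ROC curve of the design.

**Lemma 3.1 (Tail identity).** *There is an absolute constant $C_0$ such that, for every table and $c\in\{1/2,1\}$,*
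$$\left|\frac{\mathbb E_W(3N_0+N_1-3-cY)_+}{\eta\tau}-\frac{\kappa(1-\Delta)}{c}\right|\le C_0\,\kappa\rho\ln(1/\rho).$$
*In particular, $|H-\kappa(1-\Delta)|\le C_0\kappa\rho\ln(1/\rho)$.*

Thus the ROC curve rises as $q$ approaches $p$, by an amount that does not depend on the unknown preimage sizes. The proof is in Appendix A.1.

Let $\rho$ be the largest value in $(0,1/8]$ with $C_0\rho\ln(1/\rho)\le\varepsilon/4$. Set $H^*=\kappa(1-\delta_0+\varepsilon/4)$ and $\lambda=\varepsilon/480$. The reverse C2ST draws $\mathrm{Poisson}(n)$ test points from $A$ and a shared calibration set of $\mathrm{Poisson}(\gamma n)$ points from $B$. Let $T_A(t)$ and $T_B(t)$ count the test and calibration scores that exceed $t$. The test reports
$$P=\min\left\{1,\ \frac{e^{\lambda nH^*}}{\max_t\,(1+\lambda)^{T_A(t)}(1-\lambda)^{T_B(t)}}\right\}$$
and certifies when $P\le\alpha$. Like a conformal p-value, $P$ depends only on the ranks of the scores.

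**Theorem 3.2 (Certification with linearly many calls).**

*(i) If $\Delta\ge\delta_0$, then $\mathbb P(P\le\alpha)\le\alpha$ for every score, every $n$ and every $\alpha\in(0,1)$.*

*(ii) Let $\Delta\le\delta_1$ and $n=3840\ln(1/(\alpha\beta))/(\kappa\varepsilon^2)$. Suppose that some level set $E=\{f>t\}$ satisfies*
$$A(E)\le20\kappa\qquad\text{and}\qquad A(E)-\gamma B(E)\ge H-\kappa\varepsilon/4.\tag{2}$$
*Then $\mathbb P(P\le\alpha)\ge1-\beta$. Every strictly increasing function of $dA/dB$ has such a level set.*

*(iii) With this $n$, the cost is $O\big(d\,\varepsilon^{-5}\ln^4(2/\varepsilon)\ln(1/(\alpha\beta))\big)$.*

The theorem places no assumption on either sampler. A poor classifier can make the test withhold a certificate, but it cannot raise the probability of a false certificate above $\alpha$. For fixed thresholds and errors, the test scores $O(d^2)$ examples, of which only $O(d)$ involve a call. The proof is in Appendix A.2.

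## 4 The cost of certification

Condition (2) asks for a nearly optimal classifier, since $\kappa$ is of order $1/d$. We now show that no other design avoids this requirement or the linear cost.

### 4.1 Weak classifiers cannot certify

A *game* with $R\ge2$ answers is a randomized algorithm that calls $G$, possibly adaptively, and returns an example $z$ and a hidden reward vector $w\in[-1,1]^R$. Its coins fix a budget $K$, and we write $k=\mathbb EK$. The *value* of the game is the best reward of a predictor that knows the whole table:
$$v(G)=\sup_{f:\,z\mapsto\{1,\dots,R\}}\mathbb E\,w_{f(z)} .$$
Cost-weighted binary classification has $R=2$. Larger $R$ covers multiclass and structured prediction. From now on $d\ge4$ and $m=\lfloor d/4\rfloor$.

**Theorem 4.1 (Comparison of correct and wrong models).** *There are random tables $G^=$ and $G^\perp$ such that $p=q$ in $G^=$, the supports of $p$ and $q$ are disjoint in $G^\perp$, and every game satisfies*
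$$\mathbb E\,v(G^=)\le\mathbb E\,v(G^\perp)+\frac{2L_R\,k}{m}+29\,\mathbb E[K^2]\,2^{-m}.$$
*Here $L_2=1$, and $L_R=4\log_2(m^2\log_2R)+6$ for $R>2$.*

The hard tables spread their preimage sizes evenly over $m$ dyadic scales. We turn the correct table into the wrong one, one pair of outputs at a time. For $R=2$, the loss at each scale is bounded by a term of a telescoping sum. The proof is in Appendix A.3. It also allows the game to be tuned on earlier calls that are disclosed to the predictor. Such calls enter only the exponentially small term.

**Corollary 4.2.** *Let $d\ge44$, and consider a design with at most $k$ calls per example. There are a table with $p=q$ and a table with disjoint supports such that the optimal balanced accuracy on the first exceeds that on the second by at most $6k/(d-3)$. The same holds for the optimal AUC, with $12k/(d-3)$.*

On that correct table, an accuracy or AUC that falls short of the optimum by more than $O(k/d)$ is no evidence of closeness, because an entirely wrong model permits the same performance. Three further consequences follow.

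First, a black-box reversal mapping must give $\mathrm{TV}(A,B)\ge2/3$ when $p=q$ and $\mathrm{TV}(A,B)\le1/3$ when the supports are disjoint. It therefore needs at least $(d-3)/36$ calls.

Second, if seeds are real numbers and the output space is infinite, the corollary applies for every $d$. Then no design with bounded $k$ separates correct from wrong models by any positive margin.

Third, the order $k/d$ in Theorem 4.1 cannot be improved in general. In the design of Section 3, draw class $A$ with probability $1/(1+\gamma)$. The optimal accuracy is $(\gamma+H)/(1+\gamma)$ and $k=(1+2/\tau)/(1+\gamma)$, so the margin is of order $k/d$.

### 4.2 A matching lower bound

To pass from one example to a whole test, we make the following assumption.

**Assumption 4.3 (Ordinary simulation).** The seeds used for an example are fixed by the coins, and each is uniform given $K$. They may be dependent. The budget $K$ and the expected number of examples are at most $2^{m/4}$.

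This permits common random numbers and exponentially many free examples. The reverse C2ST satisfies it for large $d$.

**Theorem 4.4 (Linear cost is necessary).** *Under Assumption 4.3, every certificate with errors $(\alpha,\beta)$ has cost at least*
$$(1-\alpha-\beta)\,\frac d8-C,$$
*where $C$ is an absolute constant. This holds even for $\delta_1=0$ and $\delta_0=1$.*

Together with Theorem 3.2, this shows that the optimal cost is $\Theta(d)$ for any fixed thresholds and fixed errors $\alpha,\beta>0$ with $\alpha+\beta<1$. The proof is in Appendix A.4.

The lower bounds already apply to the simplest NPE problem. Let $\theta$ be a fair bit, let $y=G_\theta(u)$, and let $q(\theta\mid y)$ be the prior. Under $G^=$ this posterior is exact. Under $G^\perp$ the data determine $\theta$, and the two joint laws have $\Delta=1/3$. Each draw from either joint law uses one call to $G$.

## 5 Conclusion

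We have shown that an untrusted classifier can certify a generative model with a finite-sample p-value, and that doing so costs $\Theta(d)$ sampler calls. A weak classifier is enough to refute a model. To certify one, a classifier working from $k$ calls per example must in the worst case come within $O(k/d)$ of the Bayes optimum.

**Limitations.** We count the calls used for evaluation, not for training. Learning a score that satisfies (2) may be intractable, and we make no claim that the reverse C2ST is practical. Its dependence on $\varepsilon$ is not optimized. For reversal mappings, which must put wrong models near chance level, our results leave a gap between $\Omega(d)$ and $O(d^2)$.

The lower bounds concern tests in which each simulation is used for one example. Methods that evaluate several normalized models on the same simulation, as in Cusumano-Towner & Mansinghka (2017), fall outside this class and can avoid the factor $d$. For instance, take a density model $\mu(x)$ and a model $r(u\mid x,b)$ of the seed. By Cauchy–Schwarz, the statistic $\sqrt{2^d\mu(x)r(u\mid x,b)}$ has mean at most $\frac12\sum_x\sqrt{\mu(x)}\,(\sqrt{p(x)}+\sqrt{q(x)})$. It equals $1$ identically when $p=q$ and both models are exact.

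## A Theoretical Results

All implied constants below are absolute.

### A.1 Proof of Lemma 3.1

Expectations are under $W$. Put $\varphi(t)=(t-3)_+$. Let $\ell_b(x)=|G_b^{-1}(x)|$ and $\ell(x)=\ell_0(x)+\ell_1(x)$. For each $x$ with $\ell(x)>0$, let $I_x$ indicate that $x$ is caught, and define
$$M_b(x)=\#\{u:G_b(u)=x,\ g(b,u)<\rho_bs\},\qquad V_x=3M_0(x)+M_1(x),\qquad y_x=s\ell(x).$$
Then $3N_0+N_1-cY=\sum_xI_x(V_x-cy_x)$.

**Step 1: separating the outputs.** We claim that
$$\Big|\varphi\Big(\sum_xI_x(V_x-cy_x)\Big)-\sum_xI_x\varphi(V_x-cy_x)\Big|\le\sum_{x\ne x'}I_xI_{x'}V_x(V_{x'}+y_{x'}).$$
If no caught output has $V_x>0$, both terms on the left vanish. If exactly one does, the claim holds because $\varphi$ is 1-Lipschitz and that $V_x$ is at least 1. If two or more do, both terms lie between $0$ and $\sum_xI_xV_x$, which is at most the right side.

Given $s$, we have $\sum_x\mathbb E[I_xV_x]=\eta\tau$ and $\sum_x\mathbb E[I_xy_x]=2\eta$. By pairwise independence, the right side has mean at most $\eta^2\tau(\tau+2)\le6\eta\rho^4/d$. This is $O(\eta\rho^4\ln(1/\rho)/\Lambda)$, since $\Lambda\le4d\ln(1/\rho)$.

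Integrating over $s$ and substituting $y=s\ell(x)$ gives
$$\sum_x\mathbb E[I_x\varphi(V_x-cy_x)]=\frac{\eta}{2^d\Lambda}\sum_x\ell(x)\int_{\eta\ell(x)2^{-d}}^{\ell(x)}\mathbb E[\varphi(V_x-cy)\mid y_x=y]\,\frac{dy}{y^2}.\tag{3}$$
Fix $x$, condition on $y_x=y$, and drop $x$ from the notation. Let $\vartheta=\ell_0/\ell$, and let $(M)_i$ denote a falling factorial. By 4-wise independence,
$$\mathbb E[M_0M_1]=\rho^3\vartheta(1-\vartheta)y^2,\qquad \mathbb E[(M_0)_i(M_1)_j]\le(\rho^2y)^i(\rho y)^j\quad(i+j\le4).$$

**Step 2: the range $y\le6$.** We have
$$|\varphi(V-cy)-M_0M_1(1-cy)_+|\le(M_1)_4+M_0(M_1)_2+(M_0)_2(2+M_1).$$
To check this, consider three cases.

- If $M_0=0$, the left side is at most $(M_1-3)_+$.
- If $M_0=1$, it vanishes for $M_1\le1$ and is at most $M_1$ otherwise.
- If $M_0\ge2$, it is at most $\max\{3(M_0-1)+M_1,\ M_0M_1\}$.

The right side has mean $O(\rho^4y^2)$, so it contributes $O(\rho^4)$ to the integral in (3). The main term vanishes if $\vartheta\in\{0,1\}$. Otherwise $\ell\ge2\ge1/c$, while the lower limit of integration is at most $2\eta$. In both cases this range contributes
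$$\frac{\rho^3\vartheta(1-\vartheta)}{2c}+O(\rho^4).$$

**Step 3: the range $y\ge6$.** Put $r=3/2+y/4\ge3$. Since $c\ge1/2$,
$$\varphi(V-cy)\le3(M_0-r/3)_++(M_1-r)_+\le\frac{9(M_0)_2}{r}+\frac{(M_1)_4}{(r-2)^3}.$$
As $r-2\ge y/6$, this has mean $O(\rho^4y)$.

We also have $\mathbb EV\le\rho y\le y/4$ and $\operatorname{Var}V\le2\rho y$. Hence
$$\mathbb E\varphi(V-cy)\le\mathbb E(V-\mathbb EV-y/4)_+\le\operatorname{Var}(V)/y\le2\rho .$$
Use the first bound for $y\le\rho^{-3}$ and the second for larger $y$. This range contributes $O(\rho^4\ln(1/\rho))$.

**Step 4: summation.** We have $2^{-d}\sum_x\ell=2$ and $2^{-d}\sum_x\ell\vartheta(1-\vartheta)=(1-\Delta)/2$. Therefore
$$\mathbb E(3N_0+N_1-3-cY)_+=\frac{\eta\rho^3(1-\Delta)}{4c\Lambda}+O\!\left(\frac{\eta\rho^4\ln(1/\rho)}{\Lambda}\right).$$
Dividing by $\eta\tau$ proves the first claim. The second follows from (1) with $c=1$. ∎

### A.2 Proof of Theorem 3.2

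(i) As $t$ decreases, $T_A$ and $T_B$ are independent processes with independent Poisson increments. Thus
$$(1+\lambda)^{T_A(t)}(1-\lambda)^{T_B(t)}\exp\big(-\lambda n[A(f>t)-\gamma B(f>t)]\big)$$
is a nonnegative martingale with mean one. The bracket is at most $H$, also for randomized scores. When $\Delta\ge\delta_0$, Lemma 3.1 gives $H\le H^*$. So $P\le\alpha$ forces the martingale to reach $1/\alpha$. By Ville's inequality, this has probability at most $\alpha$.

(ii) Lemma 3.1 gives $H\ge H^*+\kappa\varepsilon/2$. By (2), we then have $A(E)-\gamma B(E)\ge H^*+\kappa\varepsilon/4$ and $\gamma B(E)\le A(E)\le20\kappa$. Keeping only the threshold that defines $E$,
$$\mathbb EP\le\exp\Big(\lambda nH^*-\frac{\lambda nA(E)}{1+\lambda}+\frac{\lambda n\gamma B(E)}{1-\lambda}\Big)\le\exp\Big(-\frac{\lambda n\kappa\varepsilon}{4}+60\lambda^2n\kappa\Big)=\alpha\beta .$$
Markov's inequality gives $\mathbb P(P>\alpha)\le\beta$.

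For the density ratio, take $E=\{dA/dB>\gamma\}$, which attains $H$. On $E$, the integer $V=3N_0+N_1$ satisfies $V-3>Y\ge0$. Hence $V\ge4$ and $V-3-Y/2\ge(V-3)/2\ge V/8$. Since $dA/dW=V/(\eta\tau)$, Lemma 3.1 with $c=1/2$ gives $A(E)\le8\kappa(2+1/4)\le20\kappa$.

(iii) The cost is $n+\gamma n\cdot2\eta/(3+2\eta)=n(1+2/\tau)\le3n/\rho$. Now use $\kappa\ge\rho^2/(8\Lambda)$, $\Lambda\le4d\ln(1/\rho)$ and $\rho\asymp\varepsilon/\ln(2/\varepsilon)$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

We begin with two lemmas.

**Lemma A.1 (Exchangeable seeds).** *Consider a random table in which some entries are marked. Suppose its law is invariant under permuting the seeds of either sampler, and a fixed entry of sampler $b$ is marked with probability $\pi_b$. Then the expected number of distinct marked entries that a game calls is at most $k(\pi_0+\pi_1)$.*

*Proof.* Fix the coins. Redirect the $r$th new call to sampler $b$ to the $r$th seed of that sampler. By invariance, every sequence of answers and marks keeps its probability. The redirected algorithm uses only the first $K$ seeds of each sampler. ∎

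For a vector $y\in\mathbb R^R$, write $\max y$ for its largest coordinate. Given vectors $(a_e)_{e\in F}$ indexed by a finite set, and $S\subseteq F$, define
$$\operatorname{gap}(S)=\sup_{c\in\mathbb R^R}\Big\{\mathbb E\max\Big(c+\sum_{e\in S}\xi_ea_e\Big)-\mathbb E\max\Big(c+\sigma\sum_{e\in S}a_e\Big)\Big\},$$
where $\sigma$ and the $\xi_e$ are independent fair signs. Let $S_r$ contain each element of $F$ independently with probability $r$.

**Lemma A.2 (Summation over scales).** *With $\mu=\sum_{e\in F}\|a_e\|_\infty$,*
$$\sum_{j=m+1}^{2m}2^j\,\mathbb E\operatorname{gap}(S_{2^{-j}})\le L_R\,\mu .$$

*Proof for $R=2$.* We have $\max y=(y_1+y_2)/2+|y_1-y_2|/2$, and the linear part has the same mean under both sign patterns. So we may take $c$ and the $a_e$ to be scalars, with $\sum|a_e|\le\mu$, and replace $\max$ by the absolute value.

Let $X$ and $X'$ be the sums of $a_e$ over the elements of $S$ with $\xi_e=1$ and $\xi_e=-1$, respectively. Since $(|c+y|+|c-y|)/2=\max\{|c|,|y|\}$, the expression in braces equals
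$$\mathbb E\big[\max\{|c|,|X-X'|\}-\max\{|c|,|X+X'|\}\big].$$
For every $c$, this is at most $\mathbb E\big[|X|+|X'|-|X+X'|\big]$.

Let $\psi(r)=r^{-1}\,\mathbb E|\sum_{e\in S_r}a_e|$, which lies in $[0,\mu]$. When $S=S_r$, each of $X$ and $X'$ is distributed as a sum over $S_{r/2}$. Hence
$$r^{-1}\,\mathbb E\operatorname{gap}(S_r)\le\psi(r/2)-\psi(r),$$
and the sum over dyadic $r$ telescopes to at most $\mu$.

*Proof for $R>2$.* Assume $\mu>0$ and put $\Gamma=m^2\log_2R$. At scale $r$, call $e$ *small* if $\|a_e\|_\infty\le r\mu/\Gamma$, *large* if $\|a_e\|_\infty\ge r\mu\Gamma$, and *medium* otherwise. Deleting $e$ from $S$ changes the gap by at most $2\|a_e\|_\infty$, and a singleton has gap zero.

Each element is medium at no more than $2\log_2\Gamma+1$ dyadic scales. Deleting the medium elements therefore changes the sum in the lemma by at most $(4\log_2\Gamma+2)\mu$.

If the remaining set contains a large element, delete all the others. There are at most $1/(r\Gamma)$ large elements, so this case contributes at most $2r\mu/\Gamma$ to the expected gap.

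Otherwise every remaining element is small. By Jensen's inequality and the maximal inequality for sub-Gaussian variables, the gap is at most
$$\mathbb E\max\sum\xi_ea_e\le\Big(2\ln R\sum\|a_e\|_\infty^2\Big)^{1/2}.$$
This case contributes at most $r\mu\sqrt{2\ln R/\Gamma}\le2r\mu/m$.

After division by $r$ and summation over the $m$ scales, the last two cases total at most $4\mu$. ∎

**The hard tables.** Let $J=\sum_{j=m+1}^{2m}2^j$, so $J<2^{2m+1}$. Draw $J$ independent *blocks*. Block $i$ has a scale $j_i\in\{m+1,\dots,2m\}$ with $\mathbb P(j_i=j)=2^j/J$. Given its scale, it covers each entry independently with probability $2^{-j_i}$. Unconditionally, it covers a fixed entry with probability $m/J$. It also carries independent fair signs $\sigma_i$ and $(\xi_{i,e})_e$.

An entry $e=(b,u)$ belongs to the first block $i$ that covers it. Its output is the symbol $(i,(-1)^b\xi_{i,e})$ if that block is *mixed*, and $(i,(-1)^b\sigma_i)$ if it is *pure*. An uncovered entry has output $\bot_b$. There are $2J+2\le2^d$ symbols in all.

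Let $G^{(i)}$ be the table in which blocks $1,\dots,i$ are pure and the others are mixed. The two samplers of $G^\perp:=G^{(J)}$ have disjoint supports.

In $G^{(0)}$, the entries are independent given the scales, and each symbol $(i,\pm)$ has the same probability under both samplers. An entry is uncovered with probability $(1-m/J)^J\le e^{-m}$. The binomial variance and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{TV}(p,q)\le e^{-m}+\sqrt{J2^{-d}}\le\tfrac52\,2^{-m}.$$
Obtain $G^=$ by reassigning $2^d\,\mathrm{TV}(p,q)$ entries of sampler 1 so that $q=p$, choosing uniformly among all ways to do so. Rewards lie in $[-1,1]$, so the value changes by at most twice the probability of calling a reassigned entry. Lemma A.1 gives
$$\mathbb E|v(G^=)-v(G^{(0)})|\le5k2^{-m}.\tag{4}$$

**Switching one block.** Let $\nu(G)=\mathbb E[w;\,z\in\cdot\,]$, an $\mathbb R^R$-valued measure. There are finitely many tables, so we identify these measures with their densities for a common base measure. Then $v(G)=\int\max\nu(G)$. This is 1-Lipschitz for the norm $\|\nu\|=\int\|\nu(z)\|_\infty$.

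Fix $i$ and condition on the other blocks. Let $G'$ be the table $G^{(i)}$ with block $i$ deleted, and let $F$ be the set of entries that no earlier block covers. Given $j_i=j$, both $G^{(i-1)}$ and $G^{(i)}$ arise by overwriting $G'$ on a set $S\subseteq F$ distributed as $S_{2^{-j}}$. The first uses independent signs and the second a common sign. Write $G^{S,\xi}$ for $G'$ overwritten on $S$ with signs $\xi$, and $G^{e,\pm}$ when $S=\{e\}$.

For fixed coins, let $Q$ and $Q_e^\pm$ be the sets of entries called on $G'$ and on $G^{e,\pm}$. Call a pair $(e,e')$ *bad* if
$$e\in S\cap Q,\qquad e'\in S\cap(Q\cup Q_e^+\cup Q_e^-),\qquad e'\ne e .$$
Consider the remainder
$$\nu(G^{S,\xi})-\nu(G')-\sum_{e\in S}\big[\nu(G^{e,\xi_e})-\nu(G')\big].$$
Coins with no bad pair contribute zero to it. Indeed, either $S\cap Q$ is empty and all the runs agree, or $S\cap Q=\{e\}$ and the runs on $G^{S,\xi}$ and $G^{e,\xi_e}$ agree. Other coins contribute norm at most $2+2|S\cap Q|$, which is at most four times the number of bad pairs. This bound does not depend on $\xi$. There are at most $3K^2$ candidate pairs, so the remainder has expected norm at most $12\,\mathbb E[K^2]4^{-j}$.

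Put $a_e=[\nu(G^{e,+})-\nu(G^{e,-})]/2$. The two runs agree unless $e\in Q$, so $\|a_e\|\le\mathbb P(e\in Q)$. Up to the remainder,
$$\nu(G^{S,\xi})=c_S+\sum_{e\in S}\xi_ea_e,$$
where $c_S$ does not depend on the signs, and $a_e$ depends on neither $S$ nor $j$.

Apply Lemma A.2 at each $z$, integrate over $z$, and average over the other blocks. Since $\mathbb P(j_i=j)=2^j/J$, we obtain
$$\mathbb Ev(G^{(i-1)})-\mathbb Ev(G^{(i)})\le\frac{L_R\,\mathbb E|Q\cap F|+24\,\mathbb E[K^2]2^{-m}}{J}.$$
Lemma A.1 gives $\mathbb E|Q\cap F|\le2k(1-m/J)^{i-1}$. Summing over $i$,
$$\mathbb Ev(G^{(0)})-\mathbb Ev(G^\perp)\le\frac{2L_Rk}{m}+24\,\mathbb E[K^2]2^{-m}.\tag{5}$$
Together with (4) and $k\le\mathbb E[K^2]$, this proves Theorem 4.1. ∎

**Disclosed calls.** Suppose the game begins with calls whose entries and answers are recorded in $z$. The table $G'$ contains no symbol of block $i$. So if the record in $z$ shows such a symbol at $e$, then $a_{e'}(z)=0$ for all $e'\ne e$, and the gap at $z$ is zero. On the remaining $z$, the mass of $a_e$ is at most the probability that $e$ is first called in the undisclosed phase. Lemma A.1 applies to that phase alone, by redirecting its new calls to a separate range of seeds. Hence the term $2L_Rk/m$ need only count undisclosed calls.

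**Proof of Corollary 4.2.** Draw a fair label and an example from the corresponding class, and reward a guess of the label by $\pm1$. The optimal accuracy is $(1+v)/2$, with $v\in[0,1]$.

If $k\le m/2$, then $29k^22^{-m}\le k/m$ because $m\ge11$. Theorem 4.1 then gives $\mathbb Ev(G^=)-\mathbb Ev(G^\perp)\le3k/m$. For $k>m/2$ this inequality is trivial. Some pair of tables does at least as well as the average, and $m\ge(d-3)/4$.

The optimal AUC equals $(1+\mathrm{TV}(A\otimes B,B\otimes A))/2$ (Bansal et al., 2025, proof of Lemma 3.2). This is the optimal accuracy of a design with $2k$ calls. ∎

### A.4 Proof of Theorem 4.4

We use the following result on the comparison of two-point experiments. Here $\|\cdot\|$ is the $L^1$ norm.

**Theorem (Torgersen, 1970).** *Let $A,B,A',B'$ be probability measures on a standard Borel space, and let $\epsilon_A,\epsilon_B\ge0$. Suppose that*
$$\|aA-bB\|\le\|aA'-bB'\|+a\epsilon_A+b\epsilon_B\qquad\text{for all }a,b\ge0 .$$
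*Then some Markov kernel $M$ satisfies $\|A'M-A\|\le\epsilon_A$ and $\|B'M-B\|\le\epsilon_B$.*

Let the test have cost $c$ and expected sample sizes $n\pi_A$ and $n\pi_B$, with $\pi_A+\pi_B=1$. If one sample size is zero, a score that ignores its input can reproduce any law of scores. Then $\alpha+\beta\ge1$ and there is nothing to prove. So assume that both are positive.

For $t\in[0,1]$, consider the game that draws from $A$ with probability $\pi_A$, with rewards $(t,-t)$, and otherwise from $B$, with rewards $(t-1,1-t)$. It has $k=c/n$ and $\mathbb E[K^2]\le k2^{m/4}$. Its value
$$v_t(G)=\|t\pi_AA-(1-t)\pi_BB\|$$
is 1-Lipschitz in $t$.

**Uniformity in $t$.** By Assumption 4.3, changing $r$ entries of the table changes $v_t$ by at most $2kr2^{-d}$. The number of entries covered by one block has second moment at most $8\cdot4^d2^{-m}/J$. Apply the Efron–Stein inequality, deleting one block at a time. For both $G=G^{(0)}$ and $G=G^\perp$, it gives
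$$\operatorname{Var}v_t(G)\le32k^22^{-m}.$$
Take the grid of mesh $1/L$ in $[0,1]$, where $L=\lceil2^{m/2}\rceil$. On this grid, the largest deviation of $v_t(G)$ from its mean has expectation at most $k\sqrt{32(L+1)2^{-m}}$.

Let $\zeta=\sup_t\big(v_t(G^=)-v_t(G^\perp)\big)_+$. The bound behind (4) holds for all $t$ simultaneously. Combining it with (5) and the grid bound, and using $n\le2^{m/4}$,
$$n\,\mathbb E\zeta\le\frac{2c}{m}+29c\,2^{-3m/4}+2c\sqrt{32(L+1)2^{-m}}+\frac nL=\frac{2c}{m}+O\big((c+1)2^{-m/4}\big).$$
Fix a pair of tables with $\zeta\le\mathbb E\zeta$.

**Imitating a good classifier.** Let $(A,B)$ and $(A',B')$ be the laws of the design under the fixed tables $G^=$ and $G^\perp$. By homogeneity, Torgersen's condition holds with $\epsilon_A=\zeta/\pi_A$ and $\epsilon_B=\zeta/\pi_B$. Let $M$ be the resulting kernel.

Let $f$ be a score with which the test certifies $G^=$ with probability at least $1-\beta$. Under $G^\perp$, use the randomized score that applies $M$ and then $f$. The two collections of labelled scores can be coupled so that they differ with probability at most
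$$n\pi_A\frac{\epsilon_A}{2}+n\pi_B\frac{\epsilon_B}{2}=n\zeta .$$
Validity at $G^\perp$ therefore gives
$$1-\alpha-\beta\le\frac{2c}{m}+O\big((c+1)2^{-m/4}\big).$$
If $c>d$, the theorem holds. Otherwise, multiplying by $m/2$ yields $c\ge(1-\alpha-\beta)m/2-O(1)$, and $m\ge(d-3)/4$ completes the proof. ∎
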